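\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gen}{\overline{\mathrm{gen}}(P^{\alpha}_{W|S},P_S)}
\newcommand{\ISKL}{I_{\mathrm{SKL}}}

\title{Characterizing the Generalization Error of Gibbs Algorithm\\
by Exchanging Two Training Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aminian, Bu, Toni, Rodrigues and Wornell showed that the expected
generalization error of the Gibbs algorithm is the symmetrized KL information
between the training set and the hypothesis, divided by the inverse
temperature. Existing proofs introduce auxiliary expectations, such as that of
the log-partition function, and later cancel them. These expectations need not
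be finite. We give a proof that consists of one pointwise identity and its
expectation. It runs the algorithm twice and exchanges the two training sets.
Every term that is integrated already appears in the statement of the theorem,
so the same few lines cover unbounded losses, dependent samples, arbitrary
priors and infinite values.
\end{abstract}

\section{Introduction}

For most learning algorithms, information measures only bound the
generalization error. For the Gibbs algorithm they determine it, by the main
theorem of Aminian et al.\ \cite[Theorem~1]{aminian2021}. Neither the prior nor
the partition function appears explicitly in their formula. This paper gives a
proof in which both are gone before any expectation is taken.

\subsection{Problem Formulation}

We follow the notation of \cite{aminian2021}. The training set
$S=\{Z_i\}_{i=1}^n$ has an arbitrary law $P_S$ on $\mathcal Z^n$, and
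$\ell:\mathcal W\times\mathcal Z\to[0,\infty)$ is a measurable loss. A
hypothesis $w$ has empirical risk
$L_E(w,s)\triangleq\frac1n\sum_{i=1}^n\ell(w,z_i)$ and population risk
$L_P(w,P_S)\triangleq\E[L_E(w,S)]$. For $\alpha>0$ and a prior distribution
$\pi$, the $(\alpha,\pi,L_E)$-Gibbs algorithm draws $W$ from
\[
P^\alpha_{W|S}(dw|s)\triangleq\frac{e^{-\alpha L_E(w,s)}}{V(s)}\,\pi(dw),
\qquad
V(s)\triangleq\int e^{-\alpha L_E(w,s)}\,\pi(dw)\in(0,1].
\]
Its expected generalization error is
\begin{equation}\label{eq:gen}
\gen\triangleq\E\big[L_P(W,P_S)-L_E(W,S)\big].
\end{equation}
It is understood that \eqref{eq:gen} is not of the form $\infty-\infty$, that
is, the two expected risks are not both infinite. This is automatic when the
population risk is real-valued, and some such convention is necessary
(Appendix~\ref{app:defined}).

When $P_{W,S}$ and $P_W\otimes P_S$ are mutually absolutely continuous, write
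$\imath\triangleq\log\frac{dP_{W,S}}{d(P_W\otimes P_S)}$. The mutual information
and the lautum information \cite{palomar} are
\begin{equation}\label{eq:info}
I(W;S)\triangleq\E_{P_{W,S}}[\imath],\qquad
L(W;S)\triangleq\E_{P_W\otimes P_S}[-\imath].
\end{equation}
Both are KL divergences, so both expectations exist in $[0,\infty]$. Their sum
is the symmetrized KL information $\ISKL(W;S)$.

\subsection{Contributions}

Our contribution is a simpler proof of the identity
\[
\gen=\frac{\ISKL(W;S)}{\alpha}.
\]
The proof goes directly from the definitions \eqref{eq:gen} and
\eqref{eq:info} to the conclusion. It needs no intermediate formula for either
side, no integrability estimate, and no separate treatment of infinite values.

\subsection{Motivations for Exchanging Training Sets}

Both sides of the identity compare the joint law of $(W,S)$ with the product of
its marginals. Two independent runs of the algorithm realize both laws on the
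same four variables. A hypothesis paired with its own training set has the
joint law, and paired with the other training set it has the product law. The
two pairings use the same hypotheses and the same training sets. Hence any term
that depends on the hypothesis alone, or on the data alone, drops out of their
difference at every outcome.

\subsection{Other Related Works}

\textbf{Generalization error of Gibbs algorithm:} The proof in
\cite{aminian2021} is kept in the journal version \cite{aminian2024}. Perlaza
et al.\ \cite[Theorem~17]{perlaza2024} extend the theorem to $\sigma$-finite
priors by a different argument, which is developed further in
\cite[Corollary~14]{gaps} and \cite[Corollary~9]{variations}.
Remark~\ref{rem:previous} compares these proofs with ours. Earlier, Wang, Lei
and Fienberg \cite{wang} used a ghost sample to express the generalization
error as an average KL divergence between two Gibbs posteriors; see also
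\cite[Corollary~15]{gaps}. In \cite{wang} the normalizing constants are
cancelled in expectation.

\medskip\noindent
\textbf{Cross ratios:} That a cross ratio removes factors depending on one
variable is classical. It underlies the odds ratio of a contingency table
\cite{edwards} and the acceptance rule of replica-exchange Monte Carlo
\cite{hukushima}. Log odds ratios have also been related to the symmetrized KL
information in statistics \cite{linde}. As an algebraic statement, our identity
\eqref{eq:swap} is the case $k=2$ of the cyclical invariance used by Bernton,
Ghosal and Nutz in entropic optimal transport \cite[Definition~2.1]{bernton},
who apply it to independent copies to obtain tail bounds. We claim only the
observation that its expectation over two independent runs is, term by term,
the theorem of \cite{aminian2021}. We have not seen this proof elsewhere.

\section{Generalization Error of Gibbs Algorithm}

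\begin{theorem}[Aminian et al.\ \cite{aminian2021}]\label{thm:main}
The $(\alpha,\pi,L_E)$-Gibbs algorithm satisfies
\[
\gen=\frac{\ISKL(W;S)}{\alpha},
\]
as an equality in $[0,\infty]$.
\end{theorem}

\begin{proof}
The density of $P_W$ with respect to $\pi$ is
$U(w)=\E[e^{-\alpha L_E(w,S)}/V(S)]$, which is positive and, being a probability
density, finite almost everywhere. Dividing the Gibbs density by it gives
\begin{equation}\label{eq:density}
\imath(w,s)=-\alpha L_E(w,s)-\log U(w)-\log V(s).
\end{equation}
Let $(W',S')$ be an independent copy of $(W,S)$. By \eqref{eq:density}, almost
surely,
\begin{equation}\label{eq:swap}
\begin{split}
&\imath(W,S)-\imath(W,S')+\imath(W',S')-\imath(W',S)\\
&\qquad=\alpha\big[L_E(W,S')-L_E(W,S)\big]
       +\alpha\big[L_E(W',S)-L_E(W',S')\big].
\end{split}
\end{equation}
The exchanged pairs $(W,S')$ and $(W',S)$ have law $P_W\otimes P_S$. So the four
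signed terms on the left have expectations $I(W;S)$, $L(W;S)$, $I(W;S)$,
$L(W;S)$, and each bracket on the right has expectation $\gen$. These
expectations add even when infinite, since those on the left are non-negative
and those on the right are equal. Hence $2\ISKL(W;S)=2\alpha\,\gen$.
\end{proof}

\begin{remark}[Previous Proofs]\label{rem:previous}
The shortest earlier proof we know is the original one \cite{aminian2021}. It
also starts from the additive form of the Gibbs log-density, and it has two
lemmas. One rewrites $\ISKL(W;S)$ as a difference of expected log-posteriors by
cancelling $\E[\log P_W(W)]$. The other turns that difference into the
generalization error by cancelling $\E[\log\pi(W)]$ and $\E[\log V(S)]$. The
proof in \cite{variations} instead expresses a change of expected risk through
three divergences, decomposes $D(P_{W|S}\|\pi|P_S)$, and cancels
$D(P_W\|\pi)$.

Each such cancellation requires the cancelled quantity to be finite.
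Non-negativity of the loss does not ensure this, even for $\E[\log V(S)]$
(Appendix~\ref{app:divergent}), so the original calculation needs a further
argument to reach the full statement. In the proof above, the single identity
\eqref{eq:swap} replaces both lemmas and that further argument, because only
real numbers are cancelled.
\end{remark}

\subsection{General Properties}

Identity \eqref{eq:swap} and the expectation of its left side use neither the
sign of the loss, nor the total mass of $\pi$, nor the existence of
\eqref{eq:gen}. The same proof therefore gives a version free of moment
conditions.

\begin{corollary}\label{cor:general}
Let $\pi$ be $\sigma$-finite, and let $f(w,s)$ be a real-valued measurable
energy with $0<\int e^{-\alpha f(w,s)}\pi(dw)<\infty$ for all $s$. For two
independent runs $(W,S)$ and $(W',S')$ of the $(\alpha,\pi,f)$-Gibbs algorithm,
\[
\ISKL(W;S)=\frac{\alpha}{2}\,
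\E\big[f(W,S')+f(W',S)-f(W,S)-f(W',S')\big],
\]
and the expectation always exists in $[0,\infty]$.
\end{corollary}

\subsection{Example: Mean Estimation}

Take the example of \cite{aminian2021}, with $\ell(w,z)=\|z-w\|_2^2$ on
$\mathbb R^d$ and $\pi=\mathcal N(\mu_0,\sigma_0^2I_d)$, but let the samples
have any joint law with finite second moments. Let $\bar Z$ be the sample mean.
Completing the square gives $W=(1-c)\mu_0+c\bar Z+N$, where
$c=\sigma_0^2/(\sigma_0^2+\frac1{2\alpha})$ and $N$ is a centered Gaussian vector
independent of $S$. The integrand in Corollary~\ref{cor:general} is
$2(W-W')^\top(\bar Z-\bar Z')$, so
\[
\gen=\frac{\ISKL(W;S)}{\alpha}
=c\,\E\|\bar Z-\bar Z'\|_2^2
=2c\operatorname{tr}\operatorname{Cov}(\bar Z).
\]
For i.i.d.\ samples with covariance $\sigma_Z^2I_d$ this is $2cd\sigma_Z^2/n$,
the value found in \cite{aminian2021}.

\section{Conclusion}

Exchanging the training sets of two independent runs reduces the symmetrized KL
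characterization of the Gibbs algorithm to the expectation of one algebraic
identity. The prior and the partition function cancel pointwise, so nothing has
to be assumed or proved about their integrability.

\begin{thebibliography}{99}

\bibitem{aminian2021}
G.~Aminian, Y.~Bu, L.~Toni, M.~R.~D. Rodrigues, and G.~Wornell.
Characterizing the generalization error of Gibbs algorithm with symmetrized KL
information. arXiv:2107.13656, 2021.

\bibitem{aminian2024}
G.~Aminian, Y.~Bu, L.~Toni, M.~R.~D. Rodrigues, and G.~W. Wornell.
Information-theoretic characterizations of generalization error for the Gibbs
algorithm. \emph{IEEE Trans. Inf. Theory}, 2024. arXiv:2210.09864.

\bibitem{bernton}
E.~Bernton, P.~Ghosal, and M.~Nutz.
Entropic optimal transport: Geometry and large deviations.
arXiv:2102.04397, 2021.

\bibitem{edwards}
A.~W.~F. Edwards.
The measure of association in a $2\times2$ table.
\emph{J. Roy. Statist. Soc. A}, 126:109--114, 1963.

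\bibitem{hukushima}
K.~Hukushima and K.~Nemoto.
Exchange Monte Carlo method and application to spin glass simulations.
\emph{J. Phys. Soc. Japan}, 65:1604--1608, 1996.

\bibitem{palomar}
D.~P. Palomar and S.~Verd\'u.
Lautum information.
\emph{IEEE Trans. Inf. Theory}, 54(3):964--975, 2008.

\bibitem{variations}
S.~M. Perlaza and G.~Bisson.
Variations on the expectation due to changes in the probability measure.
arXiv:2502.02887, 2025.

\bibitem{perlaza2024}
S.~M. Perlaza, G.~Bisson, I.~Esnaola, A.~Jean-Marie, and S.~Rini.
Empirical risk minimization with relative entropy regularization.
\emph{IEEE Trans. Inf. Theory}, 70(7):5122--5161, 2024.

\bibitem{gaps}
S.~M. Perlaza and X.~Zou.
The method of gaps: Exact expressions for the generalization error of
supervised learning algorithms. arXiv:2411.12030, 2024.
Corrections in arXiv:2610.26245, 2026.

\bibitem{linde}
A.~van der Linde.
On the association between a random parameter and an observable.
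\emph{Test}, 13, 2004.

\bibitem{wang}
Y.-X. Wang, J.~Lei, and S.~E. Fienberg.
On-average KL-privacy and its equivalence to generalization for max-entropy
mechanisms. arXiv:1605.02277, 2016.

\end{thebibliography}

\appendix

\section{Scope of the Definition of Generalization Error}\label{app:defined}

Neither appendix is used in the proof of Theorem~\ref{thm:main}. Here we check
that the convention following \eqref{eq:gen} excludes only a degenerate case.

Suppose that $L_P(w,P_S)$ is finite on a set of positive prior probability.
Choose $M<\infty$ so that $A=\{w:L_P(w,P_S)\le M\}$ has $\pi(A)>0$. Since
$\E[e^{\alpha L_E(W,S)}\mid S=s]=1/V(s)$, two applications of Jensen's
inequality give
\[
\alpha\,\E[L_E(W,S)\mid S=s]\le-\log V(s)
\le-\log\pi(A)+\frac{\alpha}{\pi(A)}\int_A L_E(w,s)\,\pi(dw).
\]
Averaging over $s$ yields $\E[L_E(W,S)]\le M-\alpha^{-1}\log\pi(A)<\infty$, so
the convention holds.

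Thus a problem is excluded only if almost every hypothesis has infinite
population risk and the expected empirical risk is infinite too. If one reads
\eqref{eq:gen} as $+\infty$ in that case, the identity can fail. Take $n=1$ and
$\ell(w,z)=|z|$ with $\E|Z_1|=\infty$. Then $W$ is independent of $S$, and
$\ISKL(W;S)=0$. Corollary~\ref{cor:general} remains valid even there.

\section{Example Details: Divergent Auxiliary Terms}\label{app:divergent}

Let $n=\alpha=1$, $\mathcal W=\mathcal Z=\{1,2,\dots\}$, $\pi(w)=(e-1)e^{-w}$ and
$\ell(w,z)=2|w-z|$. Let the single sample $Z$ satisfy $\E[Z]=\infty$. Then
$\pi(w)e^{-\ell(w,z)}\le\pi(z)e^{-|w-z|}$, with equality at $w=z$, so
\[
\pi(z)\le V(z)\le3\pi(z),\qquad P^\alpha_{W|S}(w|z)\le e^{-|w-z|}.
\]
The second bound gives $\E|W-Z|<\infty$. Hence the expected empirical risk is
finite, \eqref{eq:gen} is defined, and $\E[W]=\infty$. It follows that
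\[
\E[\log\pi(W)]=\E[\log V(S)]=-\infty,
\]
so neither term can be cancelled in expectation. The proof of
Theorem~\ref{thm:main} applies unchanged, and both sides equal $+\infty$.

\end{document}
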